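# Hamiltonian delay eigenvalue problems and an algebraic obstruction to closed-form optimal control of time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quadratic and $\mathcal H_\infty$ problems for systems with state delays lead to an operator Riccati equation and to a delay eigenvalue problem with Hamiltonian symmetry. We show that, for commensurate delays, the eigenvalue problem decides whether the feedback law obtained from the Riccati equation has a closed form. If the characteristic determinant splits into a retarded and an advanced quasi-polynomial, the feedback kernel is a piecewise exponential polynomial. If it does not split, the kernel is still piecewise entire, but at least one of its entries satisfies no algebraic differential equation, and neither does the closed-loop characteristic function. For arbitrary delays, failure to split still rules out a kernel made of finitely many analytic solutions of such equations. In the linear quadratic problem with transfer matrix $T$, the determinant splits for every output weight if the characteristic polynomial of $T(\jmath\omega)^HT(\jmath\omega)$ is rational in $\omega$, and for at most finitely many weights otherwise. For a scalar system with a nonzero delay term and nonzero weights it never splits. In the non-split case, the known reduction of the delay Lyapunov equation to ordinary differential equations therefore has no counterpart for the Riccati equation, even if arbitrary rational right-hand sides are allowed.

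## 1. Introduction

This paper concerns the non-linear eigenvalue problem $M(\lambda)v=0$ with

$$
M(\lambda):=\lambda I_{2n}-\begin{bmatrix}A_0&-S\\-Q&-A_0^\top\end{bmatrix}-\sum_{k=1}^K\left(\begin{bmatrix}A_k&0\\0&0\end{bmatrix}e^{-\lambda\tau_k}+\begin{bmatrix}0&0\\0&-A_k^\top\end{bmatrix}e^{\lambda\tau_k}\right) \tag{1.1}
$$

and delays $0<\tau_1<\dots<\tau_K$. We write $\jmath$ for the imaginary unit and make the following standing assumption.

**Assumption 1.1.** The coefficient matrices are real, $Q$ is symmetric, and $S=BRB^\top$ with $B\in\mathbb R^{n\times m}$ and $R$ symmetric.

The spectrum of (1.1) is symmetric with respect to both coordinate axes. Appeltans and Michiels [1] extended the structure preserving Arnoldi method from Hamiltonian matrices to a class of problems that contains (1.1). Their motivation was the system

$$
\dot x(t)=A_0x(t)+\sum_{k=1}^KA_kx(t-\tau_k)+Bu(t),\qquad y(t)=Cx(t), \tag{1.2}
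$$

with transfer matrix $T$. For $R=I$ and $Q=-\gamma^{-2}C^\top C$, the purely imaginary eigenvalues of (1.1) locate the frequencies at which $\gamma$ is a singular value of $T$; see [15].

A Hamiltonian matrix has a second classical use: separating its spectrum into two halves solves an algebraic Riccati equation. We study this use of (1.1). Take $R=I$ and $Q=\rho C^\top C$ with $\rho>0$. If (1.2) is exponentially stabilizable and detectable, the cost $\int_0^\infty(\rho\|y\|^2+\|u\|^2)\,dt$ is minimized by

$$
u(t)=-F_0x(t)-\int_0^{\tau_K}F_1(\theta)\,x(t-\theta)\,d\theta, \tag{1.3}
$$

where $F_0$ and the *feedback kernel* $F_1$ come from an operator Riccati equation [5, Chapter 6]. Other choices of $R$ and $Q$ give the Riccati equations of $\mathcal H_\infty$ analysis and control.

The problem of finding $F_1$ goes back to Krasovskii [11] and to Ross and Flügge-Lotz [19]. Several neighboring problems have explicit solutions. For commensurate delays, the Lyapunov equation ($S=0$) reduces to a boundary value problem for a linear ordinary differential equation [9, 10]. Explicit controllers are known for rational systems with a dead time [14] and for specially constructed cost functionals [23]. For (1.2) with the standard cost, one instead uses discretization [6], iteration on Lyapunov functionals [21, 17], or spectral factorization [3]. Factorizations of characteristic functions with both delays and advances were constructed by Mallet-Paret and Verduyn Lunel [13]. To our knowledge, it has remained undecided whether an explicit formula for $F_1$ is possible, even for $n=K=1$.

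Our goal is to decide this. We take "closed form" to mean *differentially algebraic*, that is, satisfying some polynomial differential equation of any order. This class contains the elementary, Bessel, hypergeometric, elliptic, Lambert and Painlevé functions, and it is closed under arithmetic, composition, inversion and indefinite integration [20]. By Hölder's theorem [8], it does not contain the gamma function. We say that $\det M$ *splits* if it is the product of a retarded and an advanced quasi-polynomial. Theorems 5.1 and 5.2 establish the following.

1. For commensurate delays, $F_1$ is piecewise entire. If $\det M$ splits, the pieces are exponential polynomials. Otherwise, an entry of the first piece and the closed-loop characteristic function are not differentially algebraic.
2. For arbitrary delays, $F_1$ is not piecewise differentially algebraic unless $\det M$ splits.
3. Let $R=I$ and $Q=\rho C^\top C$. If the characteristic polynomial of $T(\jmath\omega)^HT(\jmath\omega)$ is rational in $\omega$, then $\det M$ splits for all $\rho$. Otherwise it splits for at most finitely many $\rho$.

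The proofs rest on one observation. Near $\lambda=\infty$, the factor of $M$ that solves the Riccati equation differs from a canonical factor only by a matrix $G$ that is meromorphic at infinity. For commensurate delays the canonical factor has algebraic coefficients. If these are not rational, then $G$ has infinitely many poles on another sheet, and we show that this excludes a differential equation in both the frequency and the time domain.

Several of the tools are borrowed. Factorization near the identity in an algebra of almost periodic functions is standard [2]. Combining monodromy with a rescaling of exponentials is an idea from differential Galois theory [22]. The principle that the linearized equation governs the singularities of a Borel transform comes from Écalle's theory of resurgence; see [4, 16]. We prove the version that we need in Appendix A.

Section 2 turns the Riccati equation into a factorization problem. Section 3 describes the factors and settles the split case, and Section 4 treats the non-split case. The results for the Riccati equation follow in Section 5. Section 6 gives two examples and Section 7 concludes.

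## 2. Preliminary results

### 2.1. Differentially algebraic functions

A function $y$, analytic on an interval or meromorphic on a domain, is *differentially algebraic* (DA) if

$$E(x,y,y',\dots,y^{(k)})=0$$

for some nonzero polynomial $E$ with complex coefficients. The same definition applies to formal Puiseux series. Equivalently, the field $\mathbb C(x,y,y',\dots)$ has finite transcendence degree.

Hence sums, products, quotients and derivatives of DA functions are DA. So are the components of any analytic solution of a system $y'=f(x,y)$ with rational $f$. The equation $E=0$ persists under analytic continuation.

A matrix function on $(0,\tau_K)$ is *piecewise DA* if, after removing finitely many points, its entries are analytic and DA on each remaining interval. Functions that agree almost everywhere are identified.

### 2.2. Quasi-polynomials and splitting

Let $\Lambda\subset\mathbb R$ be the additive group generated by the delays. The delays are *commensurate* if $\Lambda=h\mathbb Z$ for some $h>0$. For a ring $\mathbb K$ of functions of $\lambda$, let $\mathbb K[\Lambda]$ be the ring of finite sums $f=\sum_{\eta\in\Lambda}c_\eta z^\eta$, with $z^\eta z^{\eta'}=z^{\eta+\eta'}$. The *exponents* of $f$ are the $\eta$ with $c_\eta\neq0$. We put

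$$f[\lambda]:=\sum_\eta c_\eta(\lambda)e^{-\eta\lambda}.$$

Suppose that the $c_\eta$ are convergent Puiseux series in $1/\lambda$, with finitely many positive powers of $\lambda$ allowed. Then

$$f[\lambda]\equiv0\quad\Longrightarrow\quad f=0, \tag{2.1}$$

because the term with the smallest exponent dominates as $\lambda\to+\infty$.

Since $\Lambda$ is free of finite rank, $\mathbb K[\Lambda]$ is a ring of Laurent polynomials. It has unique factorization when $\mathbb K$ is a field or $\mathbb C[\lambda]$, and its units then have a single exponent.

The elements of $\mathbb C[\lambda][\Lambda]$ are called *quasi-polynomials*, and by (2.1) we identify them with functions. A scalar or matrix quasi-polynomial is *monic* if it equals $\lambda^dI$ plus terms of lower degree in $\lambda$.

**Definition 2.1.** A monic scalar quasi-polynomial is *retarded* if its exponents are nonnegative and *advanced* if they are nonpositive. It *splits* if it is the product of a retarded and an advanced quasi-polynomial.

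**Lemma 2.2.** *A monic quasi-polynomial splits if and only if each of its monic irreducible factors is retarded or advanced. In particular, products and monic divisors of split quasi-polynomials split.*

*Proof.* If $f=f_1f_2$ is monic, the leading coefficients of $f_1$ and $f_2$ with respect to $\lambda$ have product $1$ in $\mathbb C[\Lambda]$. Both factors are therefore monic after multiplication by a unit. The smallest exponent is additive under multiplication, and it is nonpositive for a monic quasi-polynomial. Hence monic factors of a retarded quasi-polynomial are retarded. The advanced case is symmetric, and unique factorization finishes the proof. ∎

Splitting can thus be tested by factoring one multivariate polynomial.

### 2.3. The Riccati equation as a factorization problem

On $\mathcal Z=\mathbb C^n\times L^2([-\tau_K,0],\mathbb C^n)$, the generator of (1.2) is

$$\mathcal A(\varphi(0),\varphi)=\Big(A_0\varphi(0)+\sum_kA_k\varphi(-\tau_k),\ \varphi'\Big),\qquad\varphi\in H^1.$$

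Write $\xi_0$ for the first component of $\xi\in\mathcal Z$. A *solution of the Riccati equation* is a bounded, real, self-adjoint operator $\mathcal P$ such that

$$2\Re\langle\mathcal A\xi,\mathcal P\xi\rangle+\xi_0^HQ\xi_0-(\mathcal P\xi)_0^HS(\mathcal P\xi)_0=0\qquad\text{for all }\xi\in D(\mathcal A). \tag{2.2}$$

We do not require $\mathcal P$ to be stabilizing. There are a real matrix $P_0$ and a real kernel $P_1\in L^2$ with

$$(\mathcal P(v,\varphi))_0=P_0v+\int_0^{\tau_K}P_1(t)\varphi(-t)\,dt.$$

We set $F_i:=B^\top P_i$. For the nonnegative solution of the linear quadratic problem, these are the gains in (1.3). Further, let

$$P(\lambda):=P_0+\int_0^{\tau_K}P_1(t)e^{-\lambda t}dt,\qquad N(\lambda):=\lambda I-A_0-\sum_kA_ke^{-\lambda\tau_k},\qquad\chi:=\det N.$$

The *closed-loop characteristic function* is $\Delta:=\det(N+SP)$. With the notation $Z^\sim(\lambda):=Z(-\lambda)^\top$, a Schur complement gives

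$$M=\begin{bmatrix}N&S\\Q&-N^\sim\end{bmatrix},\qquad\det M=(-1)^n\chi\chi^\sim\det\big(I_m+RB^\top(N^\sim)^{-1}QN^{-1}B\big). \tag{2.3}$$

**Definition 2.3.** A *half-plane factorization* of a monic matrix quasi-polynomial $L$ is a factorization $L=VW$ into square entire matrix functions such that:

- $W$ is the Laplace transform of a matrix distribution $w$ with compact support in $[0,\infty)$;
- for $\Re\lambda\le0$ and large $|\lambda|$, the inverse $V(\lambda)^{-1}$ exists and is bounded by a power of $|\lambda|$.

The first condition implies that $W$ is polynomially bounded for $\Re\lambda\ge0$.

**Proposition 2.4.** *Let $\mathcal P$ solve (2.2). Then*

$$M=\begin{bmatrix}I&S\\P^\sim&-N^\sim\end{bmatrix}\begin{bmatrix}N+SP&0\\-P&I\end{bmatrix} \tag{2.4}$$

*is a half-plane factorization. With $Z:=B^\top P\operatorname{adj}(N)B$, so is*

$$L_B:=(-1)^n\big(\chi\chi^\sim I_m+RB^\top\operatorname{adj}(N)^\sim Q\operatorname{adj}(N)B\big)=\big((-1)^n(\chi^\sim I+RZ^\sim)\big)\,(\chi I+RZ). \tag{2.5}$$

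*Moreover, $\det M$ divides $\det L_B$.*

*Proof.* For real $\omega$ and $\xi=(v,e^{\jmath\omega\,\cdot}v)$ we have $\mathcal A\xi=\jmath\omega\xi-(N(\jmath\omega)v,0)$ and $(\mathcal P\xi)_0=P(\jmath\omega)v$. Since $\langle\xi,\mathcal P\xi\rangle$ is real, (2.2) gives

$$N^\sim P+P^\sim N+P^\sim SP=Q \tag{2.6}$$

on the imaginary axis, and hence everywhere. This is the lower left block of (2.4), and the other blocks are immediate. Multiplying (2.6) by $RB^\top\operatorname{adj}(N)^\sim$ on the left and by $\operatorname{adj}(N)B$ on the right yields (2.5).

Both right factors are Laplace transforms of the required kind. For $\Re\lambda\le0$, the function $P^\sim$ is bounded. There the left factor in (2.4) has polynomially bounded entries and determinant $(-1)^n\Delta^\sim=\lambda^n(1+O(1/\lambda))$, while the left factor in (2.5) equals $\lambda^n(I+O(1/\lambda))$.

Finally, $L_B$ is monic of degree $2n$, and $\det L_B=((-1)^n\chi\chi^\sim)^{m-1}\det M$ by (2.3). ∎

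## 3. The structure of half-plane factorizations

In this section and the next, $L$ is a monic $s\times s$ quasi-polynomial of degree $d$ with exponents in $[-\ell,\ell]$, and $L=VW$ is a half-plane factorization. The radius $r$ below is enlarged when necessary.

### 3.1. Factorization at infinity

We first treat $\lambda$ and $z$ as independent. Let $\mathcal B$ be the Banach algebra of series $\sum_{\eta\in\Lambda}C_\eta z^\eta$ with $s\times s$ coefficients and $\sum\|C_\eta\|<\infty$. Let $\mathcal B_>$ and $\mathcal B_\le$ be the closed subalgebras with positive and nonpositive exponents, respectively.

**Lemma 3.1.** *There are functions $X(\lambda)\in\mathcal B_>$ and $Y(\lambda)\in\mathcal B_\le$, holomorphic for $r\le|\lambda|\le\infty$ and zero at infinity, such that*

$$L=\lambda^d(I+Y)(I+X). \tag{3.1}$$

*Their exponents lie in $[-\ell,\ell]$, and each of their Taylor coefficients in $1/\lambda$ has finitely many exponents. If at some $|\lambda|\ge r$ also $L=\lambda^d(I+\tilde Y)(I+\tilde X)$, with $\tilde X\in\mathcal B_>$ and $I+\tilde Y$ invertible in $\mathcal B_\le$, then $\tilde X=X$ and $\tilde Y=Y$ at that point.*

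*Proof.* Equation (3.1) reads $X+Y+YX=\lambda^{-d}L-I$. The derivative of the left side at zero is an isomorphism $\mathcal B_>\times\mathcal B_\le\to\mathcal B$, so the holomorphic inverse function theorem gives $X$ and $Y$. Comparing powers of $1/\lambda$ shows by induction that each Taylor coefficient is a finite sum.

Take $r$ so large that $\|X\|,\|Y\|<1$. The identities $I+X=\lambda^{-d}(I+Y)^{-1}L$ and $I+Y=\lambda^{-d}L(I+X)^{-1}$ then bound the exponents. For uniqueness, note that

$$(I+\tilde X)(I+X)^{-1}=(I+\tilde Y)^{-1}(I+Y)$$

belongs to both $I+\mathcal B_>$ and $\mathcal B_\le$, and so equals $I$. ∎

Write $I+X=\sum_{\eta\ge0}X_\eta(\lambda)z^\eta$, with $X_0=I$, and put $p:=\det(I+X)$. Because the exponents are bounded, $X[\lambda]$, $Y[\lambda]$ and $p[\lambda]$ are holomorphic for all finite $|\lambda|\ge r$. We call $X$ *finite* if only finitely many $X_\eta$ are not identically zero. For commensurate delays, $X$ is always finite.

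**Proposition 3.2.** *There is a matrix function $G$, meromorphic at infinity and with $\det G\not\equiv0$, such that*

$$W(\lambda)=G(\lambda)\,(I+X[\lambda]),\qquad|\lambda|\ge r. \tag{3.2}$$

*Proof.* For large $|\lambda|$ define

$$G=W\,(I+X[\lambda])^{-1}\quad\text{if }\Re\lambda>-1,\qquad G=\lambda^dV^{-1}(I+Y[\lambda])\quad\text{if }\Re\lambda<0.$$

The first inverse exists because $\|X[\lambda]\|\le e^\ell\|X(\lambda)\|\to0$ in that region. By (3.1), the two definitions agree on the overlap. The first is polynomially bounded for $\Re\lambda\ge0$ and the second for $\Re\lambda<0$. Hence $G$ has at most a pole at infinity. Equation (3.2) follows by analytic continuation, and $\det G\not\equiv0$ because $\det W\not\equiv0$. ∎

For a function $f$ that is meromorphic at infinity, define

$$\check f(t):=\frac1{2\pi\jmath}\oint f(\lambda)e^{\lambda t}\,d\lambda,$$

where the integral is over a large circle. This is an entire function of exponential type. It is an exponential polynomial if $f$ is rational.

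**Proposition 3.3.** *The distribution $w$ is smooth outside a finite set if and only if $X$ is finite. In that case, at every $t>0$ that is not an exponent of $X$,*

$$w(t)=\sum_{\eta<t}(GX_\eta)^{\vee}(t-\eta). \tag{3.3}$$

*In particular, $w=\check G$ on some interval $(0,\epsilon)$.*

*Proof.* Expand

$$G(I+X)=\sum_{k\ge k_0}\lambda^{-k}\sum_\eta G_{\eta,k}z^\eta.$$

Each inner sum is finite, and Cauchy's estimate gives $\sum_\eta\|G_{\eta,k}\|=O(r^k)$. Let $e_k(t)=t_+^{k-1}/(k-1)!$ for $k\ge1$, and let $e_k=\delta^{(-k)}$ for $k\le0$. By uniqueness of the Laplace transform,

$$w(t)=\sum_{k,\eta}G_{\eta,k}\,e_k(t-\eta).$$

If $X$ is finite, this gives (3.3).

For the converse, we show that $w$ is not smooth near any $\eta$ with $X_\eta\not\equiv0$. Since $\det G\not\equiv0$, there is a least $k$ with $G_{\eta,k}\neq0$. Put $k'=\max(k,1)$. By the estimate above, the terms with index larger than $k'$ sum to a function of class $C^{k'-1}$. Finitely many terms remain. Those based at points other than $\eta$ are smooth near $\eta$, and the sum of those based at $\eta$ is not of class $C^{k'-1}$. ∎

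### 3.2. The other branches

**Lemma 3.4.** *If $X$ is finite, then so is $Y$, and the entries of all $X_\eta$ and $Y_\eta$ are algebraic functions of $\lambda$.*

*Proof.* Fix $\lambda$ outside the countably many zeros of those $Y_\eta$ that do not vanish identically. In the identity

$$p\,(I+Y)=\lambda^{-d}L\operatorname{adj}(I+X),$$

substitute $z^\eta=e^{-\eta\zeta}$ with a new variable $\zeta$. Each entry of $I+Y$ becomes an entire function of $\zeta$ that is a quotient of two finite exponential sums with constant coefficients. By Ritt's theorem [18], such a quotient is itself a finite exponential sum. The Fourier coefficients of an almost periodic function are unique, so $Y$ is finite.

Now (3.1) is a finite polynomial system over $\mathbb C(\lambda)$ for the entries of these finitely many coefficients. Its Jacobian at the solution has full column rank, since at infinity it is the map $(\delta X,\delta Y)\mapsto\delta X+\delta Y$. Hence every derivation over $\mathbb C(\lambda)$ of the field generated by the entries is zero. In characteristic zero, this means that the field is algebraic over $\mathbb C(\lambda)$ [12, Chapter VIII]. ∎

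Suppose that $X$ is finite. Let $\Sigma\subset\{|\lambda|<r\}$ be a finite set containing all finite poles and branch points of these algebraic functions. A *branch* $(\tilde X,\tilde Y)$ is the result of continuing $(X,Y)$ along a path in $\mathbb C\setminus\Sigma$ into

$$\mathcal D:=\{|\lambda|>r,\ |\arg\lambda|<\pi\}.$$

Every branch satisfies (3.1), and its coefficients are convergent Puiseux series in $1/\lambda$. We write $\tilde p:=\det(I+\tilde X)$.

**Lemma 3.5.** *Let $X$ be finite, and let $(\tilde X,\tilde Y)\neq(X,Y)$ be a branch. Then some coefficient of $\tilde p$ is unbounded at infinity. Moreover, $\tilde p[\lambda]$ has zeros*

$$\lambda_i=\jmath\omega_i+\kappa\log\omega_i+O(1),\qquad\omega_i\to+\infty, \tag{3.4}$$

*for some $\kappa>0$.*

*Proof.* Let $\tilde q=\det(I+\tilde Y)$, so that $\tilde q\tilde p=\lambda^{-ds}\det L\to1$ coefficientwise. Suppose that the coefficients of $\tilde p$ are bounded. Then $\tilde p$ has a limit $\tilde p_\infty\in\mathbb C[\Lambda]$ in which the coefficient of $z^0$ is $1$.

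Let $\lambda^a\tilde q_\infty$, with $0\neq\tilde q_\infty\in\mathbb C[\Lambda]$, be the leading term of $\tilde q$. As $\mathbb C[\Lambda]$ is an integral domain, $a=0$ and $\tilde q_\infty\tilde p_\infty=1$. Units have a single exponent, so $\tilde p_\infty=\tilde q_\infty=1$. For large $\lambda$, the adjugate formula now shows that $I+\tilde Y$ is invertible in $\mathcal B_\le$. Lemma 3.1 gives $(\tilde X,\tilde Y)=(X,Y)$, a contradiction.

Next write $\tilde p=1+\sum_{\eta>0}c_\eta z^\eta$, where $c_\eta\sim b_\eta\lambda^{a_\eta}$ with $b_\eta\ne0$. We have shown that $\kappa:=\max_\eta a_\eta/\eta$ is positive. Choose $\omega_i\to\infty$ such that $e^{-\jmath\eta\omega_i}$ converges for each exponent $\eta$. Then, locally uniformly in $\zeta$,

$$\tilde p[\jmath\omega_i+\kappa\log\omega_i+\zeta]\longrightarrow1+\sum_{a_\eta=\kappa\eta}b'_\eta e^{-\eta\zeta},\qquad b'_\eta\neq0.$$

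The limit has at least two terms, so it has a zero by Hadamard's factorization theorem. Hurwitz's theorem gives (3.4). ∎

We can now settle the split case.

**Theorem 3.6.** *Let $X$ be finite. Then $\det L$ splits if and only if all $X_\eta$ are rational. In that case $G$ is rational, and the pieces (3.3) are exponential polynomials.*

*Proof.* Suppose that $\det L=f_+f_-$, with $f_+$ advanced and $f_-$ retarded, and let $c_0$ be the coefficient of $z^0$ in $f_-$. The uniqueness statement of Lemma 3.1, applied to $\det L$, gives $p=f_-/c_0$. Thus $p$ has rational coefficients, and every branch has $\tilde p=p$. By Lemma 3.5 there is only one branch, so $X$ is rational.

Conversely, suppose that $X$ is rational. Lemma 3.5 again leaves only one branch, so $Y$ is rational as well. Clearing denominators in $\det L=\lambda^{ds}\det(I+Y)\,p$ shows that a monic polynomial multiple of $\det L$ splits. By Lemma 2.2, $\det L$ splits.

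In this case $G=W(I+X[\lambda])^{-1}$ is meromorphic on $\mathbb C$ and at infinity, and hence rational. ∎

## 4. Differential transcendence in the non-split case

### 4.1. The frequency domain

**Theorem 4.1.** *If $X$ is finite and $\det L$ does not split, then $\det W$ is not DA.*

*Proof.* Let $g=\det G$, so that $\det W=g\,p[\lambda]$. The function $p[\lambda]$ is DA by Lemma 3.4. If $\det W$ is DA, then $u:=g'/g$ therefore satisfies a nontrivial equation

$$E(\lambda,u,\dots,u^{(k)})=0. \tag{4.1}$$

We show that this equation has too many solutions.

Let $\mathbb K$ be the field of functions on $\mathcal D$ generated over $\mathbb C(\lambda)$ by the entries of the coefficients of all branches. Let $\mathbb K(\Lambda)$ be the fraction field of $\mathbb K[\Lambda]$, with $(z^\eta)'=-\eta z^\eta$. Define

$$\mathcal F:=\{\psi\in\mathbb K(\Lambda):\ u+\psi[\lambda]\text{ solves (4.1)}\}.$$

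This set contains $0$ and has two kinds of symmetry.

*Rescaling.* For $c\in\mathbb R$, let $t_c$ be the automorphism $z^\eta\mapsto e^{c\eta}z^\eta$ that fixes the coefficients. It commutes with differentiation. Since $u$ is meromorphic at infinity, (2.1) shows that membership in $\mathcal F$ is a formal identity in the $z^\eta$ with Puiseux coefficients. Hence $t_c\mathcal F=\mathcal F$.

*Monodromy.* By Theorem 3.6, some loop based in $\mathcal D$ carries $X$ to a different branch $\tilde X$. This loop induces an automorphism $\sigma$ of $\mathbb K$, which we extend by fixing each $z^\eta$. Since $\det W$ is entire, continuation along the loop turns $u+\psi[\lambda]$ into $u+(\mathcal M\psi)[\lambda]$, where

$$\mathcal M\psi:=\phi+\sigma\psi,\qquad\phi:=\frac{p'}p-\frac{\tilde p'}{\tilde p}.$$

Continuation is reversible, so $\mathcal M\mathcal F=\mathcal F$.

As $\sigma$ and $t_c$ commute,

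$$t_c\mathcal M\,t_{-c}\mathcal M^{-1}\psi=\psi+(t_c\phi-\phi).$$

Thus $\mathcal F$ contains all integer combinations of the elements $t_c\phi-\phi$. The left side of (4.1) is polynomial in the coefficients of such a combination. Hence $\mathcal F$ contains the whole complex span $\mathcal U$ of these elements.

We claim that $\mathcal U$ is infinite-dimensional. At the points (3.4) we have $\tilde p[\lambda_i]=0$ and $p[\lambda_i]\to1$. So $\phi[\lambda]$ has poles tending to infinity, and $\phi\notin\mathbb K[\Lambda]$. Its reduced denominator therefore has an irreducible factor $f$ with at least two exponents. Comparing the two corresponding coefficients shows that the $t_cf$, $c\in\mathbb R$, are pairwise non-associate. Hence the $t_c\phi$ have no common denominator, which proves the claim.

Choose $k+1$ linearly independent elements of $\mathcal U$. By (2.1), the corresponding functions are independent, so their Wronskian is nonzero on an open set on which they and $u$ are holomorphic. At each point of this set, the solutions $u+\psi[\lambda]$ with $\psi\in\mathcal U$ attain arbitrary values of the derivatives of orders $0,\dots,k$. This forces $E=0$, a contradiction. ∎

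### 4.2. The time domain

The Laplace transform does not preserve the DA property, so the kernel needs a separate argument. It uses the following criterion, which is proved in Appendix A.

**Lemma 4.2.** *Let $v(\xi)=\sum_av_a\xi^a$ be a convergent Puiseux series with exponents $a\ge0$. Suppose that it continues meromorphically to a sector $\alpha_1<\arg\xi<\alpha_2$, and that on each closed subsector it has finitely many poles and at most polynomial growth at infinity. If $v$ has infinitely many poles in the sector, then the formal series*

$$\hat y(x)=\sum_av_a\,\Gamma(a+1)\,x^{-a-1} \tag{4.2}$$

*is not DA.*

**Theorem 4.3.** *If $X$ is finite and $\det L$ does not split, then some entry of $\check G$ is not DA.*

*Proof.* We locate a branch point of $G$, find infinitely many poles on an adjacent sheet, and show that this branch point controls the asymptotics of $\check G$.

*Step 1: an exposed branch point.* Choose $\vartheta\in(0,\pi/2)$ such that $\Re(e^{-\jmath\vartheta}\lambda)$ takes distinct values on $\Sigma$. Put

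$$\Omega_a=\{\Re(e^{-\jmath\vartheta}\lambda)>a\},\qquad U_a=\Omega_a\cup\{|\lambda|>r\}.$$

The coefficients of $X$ are holomorphic on $U_r$. By Theorem 3.6 they are not all rational, so there is a smallest $a$ such that they all extend meromorphically to $U_a$. The line $\partial\Omega_a$ contains exactly one point $b\in\Sigma$, and this extension of $X$ branches at $b$. Otherwise $a$ could be decreased.

For small $\epsilon>0$, the extension continues to the slit domain

$$U=U_{a-\epsilon}\setminus[b-\epsilon e^{\jmath\vartheta},\,b].$$

The formula $G=W(I+X[\lambda])^{-1}$ continues $G$ meromorphically to $U$ and across its boundary, the two sides of the slit being treated separately. Near $b$, it is meromorphic in a root of $\lambda-b$. Hence there is a nonzero polynomial $\varpi$ such that $\varpi G$ has no finite poles in $U$ or on its boundary, and is bounded near $b$.

*Step 2: poles on the next sheet.* Choose $\delta>0$ so small that the sector

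$$\mathcal S=\{b+\xi:\ \pi/2-\delta<\arg\xi<\pi/2\}$$

lies in $\Omega_a$ and misses $\Sigma$. Starting in $\mathcal S$, go once counterclockwise around $b$. This gives a branch $\tilde X\neq X$ on $\mathcal S$, and the continuation $\tilde G=W(I+\tilde X[\lambda])^{-1}$ of $G$.

For large $i$, the points (3.4) lie in $\mathcal S$, and they are poles of

$$\det\tilde G=\det G\cdot p[\lambda]/\tilde p[\lambda].$$

So one entry of $\varpi\tilde G$ has poles at infinitely many of them. Call this entry $\tilde f$, let $f$ be the same entry of $\varpi G$, and put

$$v(\xi):=\tilde f(b+\xi)-f(b+\xi).$$

Near zero, $v$ is the Puiseux series $f(b+\xi e^{2\pi\jmath})-f(b+\xi)$, whose exponents are nonnegative. It has infinitely many poles in the sector, because $f$ has none. On a closed subsector, $\Re\lambda$ grows linearly with $|\lambda|$, so $X[\lambda]$ and $\tilde X[\lambda]$ tend to zero. There $v$ has finitely many poles and polynomial growth. By Lemma 4.2, the series (4.2) is not DA.

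*Step 3: asymptotics.* Contract the circle in the definition of $\check f$ to the boundary of $U$. The sides of the slit correspond to $\arg\xi=\vartheta\pm\pi$. On the rest of the boundary, $\Re(e^{-\jmath\vartheta}(\lambda-b))\le-\epsilon$. As $x\to\infty$ with $\arg x=\pi-\vartheta$, we obtain

$$y(x):=2\pi\jmath\,e^{bx}\check f(-x)=\int_0^{\epsilon e^{\jmath(\vartheta-\pi)}}v(\xi)e^{-\xi x}\,d\xi+O(e^{-\epsilon|x|}).$$

The same formula holds for $y^{(l)}$, with $v$ replaced by $(-\xi)^lv$. By Watson's lemma [7], $y^{(l)}$ has the asymptotic expansion $\hat y^{(l)}$ for every $l$. Any algebraic differential equation for $y$ would therefore hold for $\hat y$.

Hence $y$ is not DA, and neither is $\check f$. Since $\check f$ is obtained by applying $\varpi(d/dt)$ to an entry of $\check G$, that entry is not DA. ∎

## 5. Consequences for the Riccati equation

We return to (1.1) and state the main result.

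**Theorem 5.1.** *Let Assumption 1.1 hold, and let $\mathcal P$ be any solution of (2.2).*

1. *Let the delays be arbitrary. If $\det M$ does not split, then $F_1$ is not piecewise DA.*
2. *Let the delays be commensurate, with $\Lambda=h\mathbb Z$. On each interval $(kh,(k+1)h)\subset(0,\tau_K)$, the kernels $P_1$ and $F_1$ agree with entire functions of exponential type. Furthermore:*
   - *If $\det M$ splits, these functions are exponential polynomials, and $\Delta$ is a quasi-polynomial divided by a polynomial.*
   - *If $\det M$ does not split, then $\Delta$ is not DA, and at least one entry of $F_1$ on $(0,h)$ is not DA.*

*Proof.* We first show that, if $\det M$ does not split, the following two properties cannot both hold:

- (a) $F_1$ is smooth outside a finite set;
- (b) all entries of $F_1$ are analytic and DA on some interval $(0,\epsilon)$.

Use the factorization (2.5). By Proposition 2.4 and Lemma 2.2, $\det L_B$ does not split. The distribution $w$ belonging to $W=\chi I+RZ$ is a finite sum of distributions supported at single points and of derivatives of right shifts of $F_1$, multiplied by constant matrices.

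Under (a), $w$ is smooth outside a finite set. Proposition 3.3 then shows that $X$ is finite and that $w=\check G$ to the right of zero. On a small interval $(0,\epsilon')$ only the unshifted derivatives of $F_1$ contribute to $w$. Under (b), all entries of $\check G$ would thus be DA, contrary to Theorem 4.3. This proves assertion 1.

For assertion 2, use the factorization (2.4). Its right factor has determinant $\Delta$, and on $(0,\tau_K)$ the lower left block of $w$ is $-P_1$. Here $X$ is finite, so Proposition 3.3 gives the entire pieces. In the split case, the conclusions follow from Theorem 3.6 and (3.2). In the non-split case, Theorem 4.1 applies to $\Delta$. Since (a) holds, (b) must fail, which gives the statement about $F_1$. ∎

Next we determine when splitting occurs. Let $M_\rho$ denote (1.1) with $R=I$ and $Q=\rho C^\top C$. Positive $\rho$ gives the linear quadratic problem, and $\rho=-\gamma^{-2}$ gives the level set problem of [1, 15] up to a similarity. With $T=CN^{-1}B$, equation (2.3) becomes

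$$\det M_\rho=(-1)^n\chi\chi^\sim\det(I+\rho\,T^\sim T). \tag{5.1}$$

We call the delays *invisible* if the coefficients of the characteristic polynomial of $T(\jmath\omega)^HT(\jmath\omega)$ are rational functions of $\omega$. An example is a rational transfer matrix multiplied by $e^{-\lambda\tau}$.

**Theorem 5.2.** *Let the delays be arbitrary. If they are invisible, then $\det M_\rho$ splits for every $\rho\in\mathbb C$. Otherwise it splits for at most finitely many $\rho\in\mathbb C$.*

*Proof.* If the delays are invisible, (5.1) shows that $\det M_\rho$ divides a polynomial multiple of $\chi\chi^\sim$. It splits by Lemma 2.2.

Suppose that they are not invisible. Choose a basis $\beta_1,\dots,\beta_k$ of $\Lambda$ and regard $z_i=z^{\beta_i}$ as independent variables.

The set of $\rho$ for which $\det M_\rho$ splits is finite or has finite complement. Indeed, both factors of a splitting have the exponent $0$. Newton polytopes add under multiplication, so the exponents of both factors lie in the Newton polytope of $\det M_\rho$, and hence in a finite set independent of $\rho$. For each choice of the two degrees, splitting thus amounts to the solvability of a fixed polynomial system with parameter $\rho$. By Chevalley's theorem the set is constructible in $\mathbb C$, which proves the claim. It now suffices to find an interval of values of $\rho$ without splitting.

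Put $\lambda=\jmath\omega$ and $z_i=e^{\jmath\theta_i}$, with $\omega$ and $\theta$ real. Then $T^\sim T=T^HT$. Its eigenvalues are real analytic on a dense open set of $(\omega,\theta)$. They cannot all be locally independent of $\theta$, since the delays would then be invisible. After renumbering, some eigenvalue $\mu(\omega,\theta)$ is therefore analytic and positive on a ball, with $\partial\mu/\partial\theta_1\neq0$.

Let $-1/\rho$ belong to the range of $\mu$ on this ball, which is an open interval. The level set $\mu=-1/\rho$ contains an analytic graph

$$\theta_1=\Theta(\omega,\theta_2,\dots,\theta_k)$$

over a ball. By (5.1), $\det M_\rho$ vanishes on this graph, and hence so does one of its monic irreducible factors $f=\sum c_\eta(\lambda)z^\eta$. The irreducible quasi-polynomial

$$f^*=\sum_\eta\overline{c_\eta(-\bar\lambda)}\,z^{-\eta}$$

equals $\bar f$ for real $(\omega,\theta)$, so it vanishes on the graph too. By analytic continuation, $f$ and $f^*$ vanish on a common piece of a complex hypersurface. They are therefore associates, and comparing leading terms gives $f^*=\pm f$.

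If $\det M_\rho$ were split, $f$ would be retarded or advanced. The relation $f^*=\pm f$ would then make $f$ a polynomial in $\lambda$ alone. This is impossible, because $\omega$ ranges over an interval on the graph. ∎

Visibility is the generic situation. For $k\ge1$, the coefficient of $\lambda^{-3}z^{\tau_k}$ in the expansion of $\operatorname{tr}(T^\sim T)$ is $-\operatorname{tr}((CB)^\top CA_kB)$. By (2.1), the delays are not invisible if one of these traces is nonzero. This yields a condition that can be read from the data.

**Corollary 5.3.** *Let (1.2) be exponentially stabilizable and detectable, and suppose that $\operatorname{tr}((CB)^\top CA_kB)\neq0$ for some $k\ge1$. Then, for all but finitely many $\rho>0$, the optimal feedback kernel in (1.3) is not piecewise DA.*

**Remark 5.4.** Although $\Delta$ need not be DA, it is determined by $p$ and finitely many eigenvalues. Use the factorization (2.4), and take a large $r$ such that $\Delta$ has no zeros on $|\lambda|=r$. For $|\lambda|>r$,

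$$\Delta(\lambda)=\lambda^np[\lambda]\prod_{\Delta(\mu)=0,\ |\mu|<r}\Big(1-\frac\mu\lambda\Big)\exp\left(-\frac1{2\pi\jmath}\oint_{|\zeta|=r}\log\Big(1-\frac\zeta\lambda\Big)\frac{p'[\zeta]}{p[\zeta]}\,d\zeta\right), \tag{5.2}$$

where zeros are repeated according to multiplicity.

To see this, note that $g=\Delta/p[\lambda]$ is holomorphic and zero-free for $|\lambda|\ge r$, with $g\sim\lambda^n$. Comparing Laurent coefficients gives

$$\log\frac{g(\lambda)}{\lambda^n}=\frac1{2\pi\jmath}\oint_{|\zeta|=r}\log\Big(1-\frac\zeta\lambda\Big)\frac{g'(\zeta)}{g(\zeta)}\,d\zeta,$$

and the residue theorem applied to $\Delta'/\Delta$ yields (5.2).

For a stabilizing solution, the $\mu$ in (5.2) are the eigenvalues of (1.1) in the left half of the disc, because $\det M=(-1)^n\Delta\Delta^\sim$. These are the eigenvalues that the method of [1] targets with shift zero.

## 6. Illustration

The first example shows that scalar systems have no exceptional weight other than zero. The second shows that a positive exceptional weight can occur in higher dimension.

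### 6.1. Example 1

Let $n=1$, $B=R=1$ and $Q=\rho\neq0$. Put $a=a_0+\sum_ka_kz^{\tau_k}$, where $a_k\neq0$ for some $k\ge1$. Then

$$\det M=(\lambda-a)(\lambda+a^\sim)-\rho.$$

The coefficient of $\lambda$ has exponents of both signs. A splitting must therefore have the form $(\lambda-\alpha)(\lambda+\beta)$, where $\alpha,\beta\in\mathbb C[\Lambda]$ have nonnegative and nonpositive exponents, respectively.

Comparing coefficients of $\lambda$ gives $\alpha-a=\beta-a^\sim$, so both sides equal a constant $c$. The remaining coefficient gives

$$c(a+a^\sim)+c^2=\rho.$$

Since $a+a^\sim$ is not constant, $c=0$ and hence $\rho=0$, a contradiction. So $\det M$ does not split.

In particular, consider

$$\dot x(t)=a_0x(t)+a_1x(t-\tau)+u(t),\qquad\text{with cost }\int_0^\infty(\rho x^2+u^2)\,dt.$$

For every $a_0\in\mathbb R$, $a_1\neq0$, $\tau>0$ and $\rho>0$, the optimal kernel is the restriction of an entire function that satisfies no algebraic differential equation.

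### 6.2. Example 2

Let $a=(\lambda+1)^4$, $c=(\lambda+1)^2$ and $d=-(\lambda-1)^2$, and consider

$$T=\frac{c+d\,e^{-\lambda\tau}}{a+e^{-\lambda\tau}}.$$

This is the transfer function of a system of the form (1.2). To obtain one, realize the strictly proper rational matrix

$$\begin{bmatrix}c/a&1/(\lambda+1)\\(\lambda+1)(ad-c)/a^2&-1/a\end{bmatrix}$$

and feed its second output back to its second input with delay $\tau$. Since $a^\sim+c^\sim d=0$,

$$1+T^\sim T=\frac{1+aa^\sim+cc^\sim+dd^\sim}{(a+e^{-\lambda\tau})(a^\sim+e^{\lambda\tau})}.$$

This function is not rational, so the delay is not invisible. Nevertheless, (5.1) shows that $\det M_1$ divides a polynomial multiple of $\chi\chi^\sim$, and hence splits. The exceptional set in Theorem 5.2 thus contains $\rho=1$.

## 7. Conclusions and outlook

For commensurate delays, the feedback kernel of a delay Riccati equation is either a piecewise exponential polynomial or has an entry that satisfies no algebraic differential equation. A polynomial factorization of the Hamiltonian characteristic determinant decides which. In the linear quadratic problem, apart from finitely many weights, the first case occurs exactly when the delays are invisible in the singular values of the transfer matrix. The negative conclusion extends to arbitrary delays, in the sense that the kernel is not piecewise DA.

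The results also support numerical approximation. For commensurate delays the pieces of the kernel are entire of exponential type, so their Taylor polynomials of degree $k$ have error at most $(c/k)^k$, with $c$ depending on the problem.

Three questions remain. For incommensurate delays, we have proved only that splitting is necessary for a closed form, and we have not decided whether $\Delta$ can be DA when $X$ is not finite. Our theorems concern the dependence on $\theta$ and $\lambda$ for fixed data, and say nothing about the optimal cost as a function of the delay. Finally, a matrix version of (5.2) would allow the optimal controller to be computed from the output of a structure preserving eigenvalue solver.

## Appendix A. Proof of Lemma 4.2

Suppose that $E(x,\hat y,\dots,\hat y^{(k)})=0$, where $E\neq0$ has the least possible total degree in its last $k+1$ arguments. We abbreviate this expression as $E(\hat y)$, and write $E_l$ for the partial derivative with respect to the argument $y^{(l)}$.

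By minimality, the formal series $E_l(\hat y)$ are not all zero. Let $x^\nu$ be the highest power that occurs in any of them, and let $c_l$ be its coefficient in $E_l(\hat y)$. Then

$$\Psi(\xi):=\sum_{l=0}^kc_l(-\xi)^l$$

is a nonzero polynomial. We will show that the first pole of $v$ on any ray is a root of $\Psi$.

*Laplace integrals solve the equation.* For a direction $\alpha\in(\alpha_1,\alpha_2)$ without poles, define

$$y_\alpha(x)=\int_0^{\infty e^{\jmath\alpha}}v(\xi)e^{-\xi x}\,d\xi,\qquad|\arg x+\alpha|<\pi/2.$$

By Watson's lemma, $y_\alpha^{(l)}\sim\hat y^{(l)}$ along every ray in this half-plane.

Take an integer $j>\deg_xE$. Then $x^{-j}E(y_\alpha)$ is the Laplace transform, in direction $\alpha$, of a linear combination $u$ of convolution products of the functions $\xi^i$ with $i\ge0$ and $(-\xi)^lv(\xi)$. The formula

$$(v_1*v_2)(\xi)=\xi\int_0^1v_1(t\xi)\,v_2((1-t)\xi)\,dt$$

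shows that $u$ is holomorphic in a thin sector around the ray, and that near zero it is a convergent Puiseux series. The termwise Laplace transform of this series is $x^{-j}E(\hat y)=0$. Hence $u$ vanishes near zero, and so along the whole ray. Thus $E(y_\alpha)=0$.

*Crossing a ray with poles.* Let $\beta$ be a direction that contains poles, and let $\xi_0$ be the one closest to zero. Choose $\alpha<\beta<\alpha'$, within $\pi/4$ of $\beta$, such that $\beta$ is the only direction with poles in $[\alpha,\alpha']$. For $\arg x=-\beta$, the residue theorem gives

$$D(x):=y_\alpha(x)-y_{\alpha'}(x)=\sum_iq_i(x)e^{-\xi_ix}.$$

The sum runs over the finitely many poles on the ray, and the $q_i$ are nonzero polynomials. As $x\to\infty$, the function $D$ decays exponentially and $D^{(l)}/D\to(-\xi_0)^l$.

Both $y_{\alpha'}$ and $y_{\alpha'}+D$ solve the equation. For some constant $C$, Taylor's formula therefore gives

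$$0=\sum_lE_l(y_{\alpha'})D^{(l)}+O(|x|^C|D|^2)=x^\nu D(x)\,\big(\Psi(\xi_0)+o(1)\big).$$

Hence $\Psi(\xi_0)=0$.

Each ray contains finitely many poles, so infinitely many rays contain one. Then $\Psi$ has infinitely many roots, a contradiction. ∎
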